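# Learning One Factor of a Cartesian Product Graph Without Learning the Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth signals on a Cartesian product graph contain many copies of every factor edge, so very few signals should reveal a factor. Existing guarantees estimate all factors together and require all of them to be sparse and well conditioned. We show that a factor can be learned on its own. Let $G$ be a large connected graph on $p$ vertices whose edge weights are at least a fixed fraction of its largest weighted degree. Let the other factor have an arbitrary, unknown Laplacian $B$. We give a polynomial-time algorithm that recovers $G$ exactly from $n\ge2$ signals once $n\operatorname{Tr}(I+B)^{-2}$ exceeds a constant multiple of $\log p$. No spectral gap is assumed for either factor, and the other factor may itself be impossible to learn. The condition is necessary for every $B$, even when $B$ is known. The main tool is a linear equation for the Laplacian of $G$ in which $B$ does not appear.

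## 1 Introduction

Many data sets have several indices, such as stations and hours or objects and viewpoints. A graph on each index set says which entries should be similar, and its Laplacian supplies the frequencies and filters of graph signal processing (GSP). These graphs are rarely observed. A standard way to infer them is to fit a Gaussian graphical model (GM) whose precision matrix is a Laplacian.

For multi-way data, Shi and Mishne (2024) take the underlying graph to be a Cartesian product. For factors of sizes $p_1$ and $p_2$, they bound the Frobenius error of the penalized maximum likelihood estimator. They assume a sparse product whose nonzero eigenvalues are bounded above and below. They also require on the order of $s\log(p_1p_2)/\min(p_1,p_2)$ signals, where $s\ge p_1p_2-1$ counts the edges of the product.

This leaves open how many signals are needed to find the edges of a factor. The requirement above exceeds the size of the larger factor, and the eigenvalue assumption excludes long paths and grids. Often, too, only one factor is of interest, while the dependence along the other mode is dense or poorly understood.

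We answer the question up to a constant that depends only on the weakest edge. Call the factor of interest $G$ and the other factor its *partner*. If the partner has Laplacian $B$, then one signal on the product is worth
$$M=\operatorname{Tr}(I+B)^{-2}$$
signals on $G$ alone. Our contributions are as follows.

- We derive an unbiased estimating equation that is linear in the Laplacian of $G$ and free of the partner.
- We recover a large factor $G$ exactly, in polynomial time, from $n\ge2$ signals with $nM\ge A\log p$. Neither factor needs a spectral gap, and nothing is assumed or known about the partner.
- We prove a matching lower bound for every partner, valid even if the partner is known.
- For well-conditioned $G$ of bounded degree, we estimate the weights at the minimax entrywise rate $\sqrt{\log p/(nM)}$ whenever $M\le np$.

The partner may itself be a product, so the results apply to tensors of any order.

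### 1.1 Related Work

In **GSP**, learning from smooth signals was developed by Dong et al. (2016), Kalofolias (2016) and Egilmez et al. (2017). Ying et al. (2021) give Frobenius rates for Laplacian estimation, and Kjellson et al. (2026) propose a non-iterative estimator. Methods for product graphs include Kadambari and Chepuri (2021) and Shi and Mishne (2024). Segarra et al. (2017) and De Castro et al. (2017) handle an unknown graph filter by using only the eigenvectors of the covariance, which requires further conditions for identifiability. In our setting the partner acts as an unknown filter, but the data also determine the eigenvalues.

In **GM**, Kalaitzis et al. (2013) introduced Kronecker sum precision matrices. The closest results are those of Greenewald et al. (2019), who prove error rates and, with nonconvex penalties, support recovery. Their results allow a single sample. They require every factor to be sparse and the precision matrix to be well conditioned, and their sample size condition is set by the hardest factor. Without product structure, Misra et al. (2020) and Kelner et al. (2020) recover graphs with no condition number bound, from a number of samples proportional to $\log p$.

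Several of our ingredients are borrowed. Inner products of independent samples are used to estimate trace functionals by Chen and Qin (2010) and Kong and Valiant (2017). Our linear program follows the pattern of the Dantzig selector and CLIME (Candès and Tao, 2007; Cai et al., 2011). The projection onto positive semidefinite matrices in a maximum norm is from Datta and Zou (2017). The lower bound is a Fano argument in the style of Wang et al. (2010).

## 2 Background

We write $e_i$ for the coordinate vectors of $\mathbb R^p$, and set $b_{ij}=e_i-e_j$ and $\Pi=I-\mathbf 1\mathbf 1^T/p$. The symbol $\dagger$ denotes the pseudo-inverse. The Euclidean norm is $|\cdot|$. The operator, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. We write $\|D\|_\star$ for the largest $\ell_1$ norm of a row or column of $D$. The letters $c,C$ denote positive absolute constants.

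### 2.1 Preliminaries

Let $G$ be a connected graph on $p$ vertices, with edge set $\mathcal E$, weights $w_{ij}>0$ and Laplacian $L=\sum_{ij\in\mathcal E}w_{ij}b_{ij}b_{ij}^T$. We choose units so that all weighted degrees are at most $1$. Then $0\preceq L\preceq 2I$.

The effective resistance between $i$ and $j$ is $b_{ij}^TL^\dagger b_{ij}$. If all weights are at least $\omega$, it is at most $\operatorname{dist}(i,j)/\omega$, where $\operatorname{dist}$ counts edges. The Cartesian product of $G$ with a partner on $m$ vertices has Laplacian $L\oplus B=L\otimes I_m+I_p\otimes B$.

### 2.2 Smoothness Prior

We observe $n$ independent $p\times m$ signals whose vectorizations have law $\mathcal N(0,(L\oplus B)^\dagger)$. We allow $B$ to be any positive semidefinite matrix. Let $\mu_1,\dots,\mu_m$ be its eigenvalues and put
$$\gamma_a=\frac1{1+\mu_a},\qquad M=\sum_{a=1}^m\gamma_a^2 .$$

We center each signal, replacing $X$ by $\Pi X$. Our algorithms use only inner products between rows of the signals, so in the analysis we may take $B$ to be diagonal. The columns of a signal are then independent, and column $a$ has covariance $\Sigma_a=\Pi(L+\mu_aI)^\dagger\Pi$. These matrices satisfy
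$$(L+\mu_aI)\Sigma_a=\Pi,\qquad \tfrac12\gamma_a\Pi\preceq\Sigma_a\preceq2\gamma_aL^\dagger. \tag{1}$$

## 3 Product Graph Learning

### 3.1 Eliminating the Partner

Split the signals into two halves $X_1,\dots,X_N$ and $X_1',\dots,X_N'$, where $N=\lfloor n/2\rfloor$. For a $p\times p$ matrix $Q$ define
$$\widehat S=\frac1N\sum_kX_kX_k^T,\qquad \widehat{\mathcal T}(Q)=\frac1{N^2p}\sum_{k,l}(X_kX_l'^T)\,Q\,(X_kX_l'^T)^T .$$
Their means are $S=\sum_a\Sigma_a$ and $\mathcal T(Q)=p^{-1}\sum_a\operatorname{Tr}(Q\Sigma_a)\Sigma_a$.

**Lemma 1 (Partner-free equation).** *For every $B$ and every $Q$ with $Q=\Pi Q\Pi$,*
$$L\,\mathcal T(Q)-\mathcal T(LQ)=\frac{\operatorname{Tr}(QS)\,\Pi-\operatorname{Tr}(Q)\,S}{p}. \tag{2}$$

**GSP Interpretation:** The matrix $S$ is the filter $F(x)=\sum_a(x+\mu_a)^{-1}$ applied to $L$, and $F$ is unknown. The product $XX'^T$ of two independent signals has mean zero. In the eigenbasis of $L$, however, its entry at frequencies $x\ne y$ has variance $(F(x)-F(y))/(y-x)$. Comparing this variance with $S$ reveals $y-x$.

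**GM Interpretation:** The partner is a nuisance parameter with $m(m+1)/2$ free entries, which may far exceed the number of observations. Equation (2) removes it without estimating any of them.

### 3.2 A Linear Program

The program takes a set $\mathcal C$ of candidate pairs and a matrix $U$ whose columns sum to zero. Put $Q=UU^T$ and
$$\mathcal R(K)=K\widehat{\mathcal T}(Q)-\widehat{\mathcal T}(KQ)-\frac{\operatorname{Tr}(Q\widehat S)\Pi-\operatorname{Tr}(Q)\widehat S}{p}.$$
Among Laplacians $K$ with edges in $\mathcal C$ and weighted degrees at most $1$, we solve
$$\min\ \operatorname{Tr}K\quad\text{subject to}\quad\|U^T\mathcal R(K)U\|_{\max}\le\lambda . \tag{3}$$
The tolerance is computed from the data:
$$\lambda=A_1\sqrt{\frac{\widetilde M\log p}{n}+\frac{\widetilde M^2\log p}{n^2p}},\qquad \widetilde M=\frac{\operatorname{Tr}(Q\widehat{\mathcal T}(Q))}p .$$
The constant $A_1$ is specified in Lemma 8.

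If $G$ has a spectral gap, we take $\mathcal C$ to be all pairs and $U=\Pi$. Otherwise, differences between distant vertices can have enormous variance, and we first restrict to nearby pairs.

### 3.3 Factors Without a Spectral Gap

Suppose all weights of $G$ are at least $\omega$. Algorithm 1 uses only the second half of the signals. Its absolute constants $C_0,C_1$, and the constant $c_1$ in Algorithm 2, are fixed in Lemma 6.

**Algorithm 1: Screen$(\widehat M,\zeta)$**

1. Set $\ell=\lceil C_1/\zeta^2\rceil$, $r=\lceil\ell^3/\omega\rceil$ and $\theta=\theta(\zeta)=1/(\ell r^2)$.
2. Compute $\widehat V=(N\widehat M)^{-1}\sum_lX_l'X_l'^T$ and $\hat c=\frac12\min_{i\ne j}b_{ij}^T\widehat Vb_{ij}-C_0/\omega$.
3. Set $H=\widehat V-\hat c\,\Pi$ and $\sigma_{ij}=(b_{ij}^THb_{ij})^{1/2}$.
4. For each $i$, find a positive semidefinite matrix $H^{(i)}$, indexed by $j,j'\ne i$, that minimizes
$$\max_{j,j'}\frac{|H^{(i)}_{jj'}-b_{ij}^THb_{ij'}|}{\sigma_{ij}\sigma_{ij'}}.$$
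5. Let $\alpha^{(i)}$ minimize $\frac12\alpha^TH^{(i)}\alpha-\sum_j\alpha_j$ subject to $\sum_j\sigma_{ij}|\alpha_j|\le\theta^{-3}$.
6. Return all pairs $\{i,j\}$ with $\alpha^{(i)}_j>2\zeta$ or $\alpha^{(j)}_i>2\zeta$.

**Algorithm 2: Factor recovery**

1. Set $\zeta_1=c_1\omega^3/2$. Run Screen$(\widehat M,\zeta_1)$ for $\widehat M=m,m/2,m/4,\dots$ until the output is nonempty. Abort if $\widehat M<1/n$.
2. With this $\widehat M$ and $\zeta_2=c_1\omega^3\zeta_1\theta(\zeta_1)/6$, let $\mathcal C=$ Screen$(\widehat M,\zeta_2)$.
3. Solve (3), where $U$ has one column $b_{ij}$ for each pair in $\mathcal C$.
4. Keep the edges of weight above $\omega/2$ and return their Laplacian $\widehat L$.

Every optimization step is a convex program of polynomial size. The only input besides the data is $\omega$.

## 4 Theoretical Results

We use (H1) together with either (H2) or (H2′). None of these assumptions concerns the partner.

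- **(H1)** $G$ is connected and its weighted degrees are at most $1$.
- **(H2)** Every edge of $G$ has weight at least $\omega$.
- **(H2′)** The nonzero eigenvalues of $L$ are at least $1/z$, each vertex has at most $d$ neighbors, and $p>2d$.

Define
$$\varepsilon=\sqrt{\frac{\log p}{nM}+\frac{\log p}{n^2p}} .$$

**Theorem 2 (Exact recovery).** *There is $A=A(\omega)$, polynomial in $1/\omega$, with the following property. Assume (H1) and (H2), let $B\succeq0$ be arbitrary, and suppose that*
$$p\ge A,\qquad n\ge2,\qquad nM\ge A\log p .$$
*Then, with probability at least $1-1/p$, Algorithm 2 returns exactly the edge set of $G$. Moreover,*
$$\|\widehat L-L\|_\star\le A\varepsilon,\qquad (1-A\varepsilon)L\preceq\widehat L\preceq(1+A\varepsilon)L .$$

The last bound controls the relative error of every graph frequency, including frequencies of order $p^{-2}$.

**Theorem 3 (Well-conditioned factors).** *There is $A=A(z,d)$, polynomial in $z$ and $d$, with the following property. Assume (H1) and (H2′), let $B\succeq0$ be arbitrary, and suppose that $n\ge2$ and $\varepsilon\le1/A$. Let $K$ solve (3) with all pairs as candidates and $U=\Pi$. Then $\|K-L\|_\star\le A\varepsilon$ with probability at least $1-1/p$.*

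This theorem needs no lower bound on the weights. The norm $\|\cdot\|_\star$ dominates both the entrywise and the operator norm.

**Theorem 4 (Lower bound).** *Let $G$ be connected, with $p\ge4$ and weighted degrees at most $1/2$. Let $\mathcal F$ be a set of at least $p/2$ non-adjacent pairs, each of effective resistance at most $R$. Add an edge of weight $\delta\le1/2$ at a uniformly random pair of $\mathcal F$. For every $B\succeq0$, any procedure that knows $G$, $\delta$ and $B$ and observes $n$ signals misidentifies the new edge with probability at least*
$$1-\frac{nM\delta^2R^2+\log2}{\log(p/2)} .$$

Under (H2) with $p>1+1/\omega$, every vertex has another vertex at distance two. We may therefore take $R=2/\omega$ and $\delta=\omega$. So for large $p$, the condition $nM\ge c\log p$ is necessary around every such graph. Together with Theorem 2, this shows that for fixed $\omega\le1/4$ and large $p$ the sample complexity is
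$$n^*\asymp1+\frac{\log p}{\operatorname{Tr}(I+B)^{-2}},$$
uniformly in $B$, whether or not $B$ is known.

Under (H2′), all non-adjacent pairs qualify with $R=2z$. An entrywise error of order $\sqrt{\log p/(nM)}$ is then unavoidable. Hence Theorem 3 is rate optimal for fixed $z,d$ when $M\le np$.

**Corollary 5 (Both factors).** *Suppose $G_1$ and $G_2$ satisfy (H1) and (H2) and have $p_1,p_2\ge A$ vertices, with $A$ as in Theorem 2. If $n\ge2$ and $n\min(p_1,p_2)\ge4A\log\max(p_1,p_2)$, both factors are recovered exactly with probability at least $1-1/p_1-1/p_2$.*

Thus two signals suffice even when one factor is exponentially larger than the other.

## 5 Examples

**Partners with bounded average degree.** If the partner has average weighted degree $\bar d$, Jensen's inequality gives
$$M\ge m/(1+\bar d)^2. \tag{4}$$
So $M\asymp m$ for trees, planar graphs and sparse preferential attachment graphs with unit weights. Hubs and bottlenecks in the partner do no harm.

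**Strongly coupled partners.** For the complete graph with unit weights, $M=1+(m-1)/(m+1)^2<2$. The $m$ copies of each edge then give no more than a constant gain, for any method.

**Unlearnable partners.** Fix $G$ with $p\ge A$, and let the partner be a path with weights $1/4$ and one hidden chord of weight $1/4$ between vertices at distance two. By Theorem 4 with the roles exchanged, finding the chord takes at least $c\log m/p$ signals for large $m$. This diverges with $m$, while two signals recover $G$.

## 6 Conclusions

The cost of learning a Cartesian factor depends on its partner only through $\operatorname{Tr}(I+B)^{-2}$, and not knowing the partner costs only a constant factor.

Three points remain open. Our method needs two signals, and we do not know whether one suffices for an arbitrary partner. The power of $1/\omega$ in Theorem 2 is large and unoptimized, while the lower bound gives only $\omega^{-2}$. Finally, we have not shown that the second term of $\varepsilon$ is necessary. We also have not tested the algorithms numerically.

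# Supplementary Materials

## A Proof of Main Theorems and Lemmas

We use three standard facts about a centered Gaussian vector or matrix $Z$ whose covariance is at most $2I$ (Vershynin, 2018).

- *Hanson–Wright.* With probability at least $1-2e^{-t}$, a quadratic form in $Z$ with matrix $H$ is within $C(\|H\|_F\sqrt t+\|H\|t)$ of its mean.
- *Concentration.* With probability at least $1-2e^{-t}$, a $\kappa$-Lipschitz function of $Z$ is within $C\kappa\sqrt t$ of its mean.
- *Chevet.* If $Z$ has $k$ rows, then $\mathbb E\|Z\Gamma\|\le C(\sqrt k\|\Gamma\|+\|\Gamma\|_F)$. The case of dependent entries follows from the independent case by Jensen's inequality.

Put $\varepsilon_0=\sqrt{\log p/(nM)}$ and assume $\varepsilon_0\le1$. Let $(\xi_{ka},\xi'_{ka})$ be independent centered Gaussian pairs whose standard deviations have product at most $\kappa\gamma_a$. By Hanson–Wright, with probability at least $1-p^{-20}$,
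$$\Big|\frac1N\sum_{k,a}\big(\xi_{ka}\xi'_{ka}-\mathbb E\,\xi_{ka}\xi'_{ka}\big)\Big|\le C\kappa M\varepsilon_0. \tag{5}$$

### A.1 Proof of Lemma 1: Partner-Free Equation

By (1), $L\Sigma_a=\Sigma_aL=\Pi-\mu_a\Sigma_a$. Hence
$$\operatorname{Tr}(Q\Sigma_a)L\Sigma_a-\operatorname{Tr}(LQ\Sigma_a)\Sigma_a=\operatorname{Tr}(Q\Sigma_a)\Pi-\operatorname{Tr}(Q)\Sigma_a,$$
because the two terms containing $\mu_a$ cancel. Sum over $a$ and divide by $p$. ∎

### A.2 Screening

**Lemma 6 (Screening).** *There are absolute constants $C_0,C_1,c_1$ with the following property. Assume (H1) and (H2), fix $\zeta\in(0,1)$, and suppose $p\ge\ell$ and $\varepsilon_0\le\theta^8$. There is a nonrandom graph $\mathcal E_*$ with degrees at most $6/(\zeta\theta)$ and unweighted Laplacian at most $9L/(\zeta\theta^2)$. With probability at least $1-p^{-2}$, the following hold for all $\widehat M\ge M$, where $\beta=M/\widehat M$:*

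*(a) the output of Screen$(\widehat M,\zeta)$ is contained in $\mathcal E_*$;*

*(b) it contains $\mathcal E$ if $\zeta\le c_1\beta\omega^3$;*

*(c) it is empty unless $\beta\ge\zeta\theta/6$.*

*Proof.* We choose $C_0$ first and $C_1$ afterwards. Note that $\theta\le\min(\omega,1/C_1)$. Let $g(x)=\widehat M^{-1}\sum_a(x+\mu_a)^{-1}$.

**Step 1: separating the low frequencies.** On an enlarged probability space, write $X_l'=Y_l+Y_l'$, where all columns of all summands are independent centered Gaussians. Column $a$ of $Y_l$ has covariance $\Pi(L+(\theta+\mu_a)I)^{-1}\Pi\preceq\gamma_aI/\theta$. Column $a$ of $Y'_l$ has the remaining covariance. Its eigenvalue at a frequency $x\in(0,2]$ is
$$\frac{\theta}{(x+\mu_a)(x+\mu_a+\theta)}\le16\gamma_a^2\min\Big(\frac1x,\frac\theta{x^2}\Big),$$
as one checks separately for $\mu_a\le1$ and $\mu_a>1$.

Expand $\widehat V=V_0+V_1+V_1^T+V_2$, where $V_0,V_1,V_2$ collect the terms $Y_lY_l^T$, $Y_lY_l'^T$ and $Y_l'Y_l'^T$. In particular $V_2\succeq0$. With probability at least $1-p^{-2}$, for all $i,j$ and all vectors $b,b'$ of the form $b_{ij}$,
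$$|b^T(V_0-g(L+\theta I))b'|\le\frac{C\varepsilon_0}\theta,\qquad |b^TV_1b'|\le C\varepsilon_0\sqrt{\frac{b'^TV_2b'}\theta}, \tag{6}$$
$$b_{ij}^TV_2b_{ij}\le C\operatorname{dist}(i,j)/\omega,\qquad (Le_j)^TV_2(Le_j)\le C\theta. \tag{7}$$
The bound on $V_1$ is a Gaussian tail bound conditional on the $Y_l'$. The other three follow from (5). These bounds for $\widehat M=M$ imply them for all $\widehat M\ge M$. The rest of the proof is deterministic.

**Step 2: the shift $\hat c$.** By (6), every pair satisfies $b^T\widehat Vb\ge2g(2+\theta)-1$. On $(0,2]$ we have $g(x+\theta)\le g(1)+2/x$. So by (6) and (7), every edge satisfies $b^T\widehat Vb\le2g(1)+C/\omega$.

Set $\Lambda=5+8/\omega$ and note that $g(1)-g(\Lambda)\le\Lambda$. For $C_0$ large enough, it follows that $\hat c\le g(\Lambda)-1$. Thus $f(x)=g(x+\theta)-\hat c$ satisfies
$$f\ge1\ \text{ on }(-\theta,\Lambda-\theta],\qquad f(2)\le2C_0/\omega,\qquad f(0)\le f(2)+2/\theta. \tag{8}$$

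Taking $b=b'$ in (6) and using $b^Tf(L)b\ge2$ gives $b_{ij}^TV_2b_{ij}\le2\sigma_{ij}^2$. Also $\sigma_{ij}\ge1$ by the definition of $\hat c$. Applying (6) again,
$$\big|b_{ij}^T\big(H-f(L)-V_2\big)b_{ij'}\big|\le C\varepsilon_0\sigma_{ij}\sigma_{ij'}/\theta. \tag{9}$$
With (7) and (8), this gives $\sigma_{ij}^2\le C\operatorname{dist}(i,j)/\theta$.

Since $f(L)+V_2\succeq0$, the minimum in line 4 of Algorithm 1 is at most $C\varepsilon_0/\theta$. For $\alpha$ feasible in line 5, put $v=\sum_j\alpha_jb_{ij}$. Up to an error of at most $C\varepsilon_0\theta^{-7}\le C\theta$, the objective equals
$$\tfrac12v^Tf(L)v-v_i+\tfrac12v^TV_2v. \tag{10}$$

**Step 3: the inverse of $f(L)$.** The real rational function $\varphi=1/f$ maps the upper half-plane into itself. Every such function has the form
$$\kappa_0+\kappa_1x+\sum_t\frac{r_t}{x_t-x},$$
with $\kappa_1\ge0$, $r_t>0$ and $x_t$ real (Donoghue, 1974). By (8), each pole satisfies $x_t\le-\theta$ or $x_t\ge\Lambda-1$.

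Let $P=I-L/2$, a symmetric stochastic matrix with $P\succeq0$. Expanding $\varphi$ in powers of $1-x/2$ gives
$$\varphi(L)=\varphi(2)I-\sum_{\nu\ge1}a_\nu P^\nu,\qquad a_\nu=a_1\int\tau^{\nu-1}\,d\pi(\tau). \tag{11}$$
Here $\pi$ is a probability measure on $0$ and the points $2/(2-x_t)$. Its support therefore lies in $[-\omega/(\omega+4),\,1/(1+\theta/2)]$.

We have $a_1=2|g'(2+\theta)|/f(2)^2$ and $\beta/9\le|g'(2+\theta)|\le\beta$. Writing $(\cdot)_-$ for the negative part, we obtain
$$c\beta\omega^2\le a_1\le2\beta,\qquad |a_\nu|\le a_1(1+\theta/2)^{1-\nu},\qquad \sum_\nu(a_\nu)_-\le a_1\omega/4. \tag{12}$$
Since $\sum_\nu a_\nu=\varphi(2)-\varphi(0)\le1$, we also have $\sum_\nu|a_\nu|\le2$.

**Step 4: a comparison vector.** Let $u=P^re_i$. This is a probability vector with $u^TLu\le1/r$. Take a connected set of $\ell$ vertices containing a maximizer of $u$. Some vertex in it has $u_j\le1/\ell$, and its resistance to the maximizer is at most $\ell/\omega$. Therefore
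$$|u|^2\le\max_ju_j\le1/\ell+\sqrt{\ell/(\omega r)}\le2/\ell .$$

Set $v^*=\varphi(L)(e_i-u)$, whose entries sum to zero. By (11) and (12),
$$\sum_j|v_j^*|\operatorname{dist}(i,j)\le r+\sum_\nu|a_\nu|(2\nu+r)\le C/\theta^2 .$$
Thus $\sum_{j\ne i}\sigma_{ij}|v_j^*|\le C\theta^{-5/2}\le\theta^{-3}$, and $v^*$ is feasible.

Also $v^*=Ly$ with $y=\frac12\varphi(L)\sum_{0\le\nu<r}P^\nu e_i$, and $\|y\|_1\le2r$. By (7) and the triangle inequality, $v^{*T}V_2v^*\le C\theta r^2=C/\ell$.

Up to an additive constant, the first two terms of (10) equal $\frac12(v-\varphi(L)e_i)^Tf(L)(v-\varphi(L)e_i)$. Compare the minimizer $\hat v$ with $v^*$, and use $f(L)\succeq I$ and $V_2\succeq0$. For $C_1$ large enough this gives
$$|\hat v-\varphi(L)e_i|^2\le u^T\varphi(L)u+C/\ell+C\theta\le C/\ell\le\zeta^2 .$$
Since $\hat v_j=-\alpha^{(i)}_j$, we conclude that
$$\Big|\alpha_j^{(i)}-\sum_\nu a_\nu(P^\nu)_{ij}\Big|\le\zeta\qquad(j\ne i). \tag{13}$$

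**Step 5: conclusion.** Let $\mathcal E_*$ consist of the pairs with $2\sum_\nu(1+\theta/2)^{1-\nu}(P^\nu)_{ij}>\zeta$. Summing over $j$ gives the degree bound. The matrix $I-P^\nu$ is the Laplacian with weights $(P^\nu)_{ij}$, and $I-P^\nu\preceq\nu L/2$. This gives the Laplacian bound.

By (13), a selected pair has $\sum_\nu|a_\nu|(P^\nu)_{ij}>\zeta$. With (12), this proves (a). It also proves (c), since $\sum_\nu|a_\nu|\le6\beta/\theta$.

On an edge we have $P_{ij}\ge\omega/2$. So (12) gives
$$\sum_\nu a_\nu(P^\nu)_{ij}\ge a_1\omega/4\ge4c_1\beta\omega^3$$
for a small constant $c_1$. With (13), this proves (b). ∎

### A.3 Concentration

We analyze (3) in two settings at once.

- **Screened.** The set $\mathcal C$ depends only on the second half of the signals, and $\mathcal E\subseteq\mathcal C\subseteq\mathcal E_*$. The nonrandom graph $\mathcal E_*$ has degrees at most $\rho$ and unweighted Laplacian at most $\rho L$, where $2\le\rho<p-1$. The columns of $U$ are the $b_{ij}$ with $\{i,j\}\in\mathcal C$.
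- **Well conditioned.** Assumption (H2′) holds, $\mathcal C$ is all pairs, $U=\Pi$ and $\rho=\max(z,d,2)$.

From now on, $\lesssim$ hides factors polynomial in $\rho$. In both settings $U$ has $q\le\rho p$ columns $u_e$, and $\|U\|_F^2\ge p-1$. These columns are taken from a nonrandom matrix $U_*$ with at most $\min(\rho p,p^2)$ columns and $U_*U_*^T\preceq\rho L$. By (1), $u_e^T\Sigma_au_e\le2\rho\gamma_a$.

For a $q\times q$ matrix $D$, put $\widehat T(D)=U^T\widehat{\mathcal T}(UDU^T)U$, and define $T(D)$ from $\mathcal T$ in the same way. Let $c_g(D)$ be the sum of the $\ell_1$ norms of row $g$ and column $g$.

Let $\Delta$ be symmetric, with zero row sums and off-diagonal support in $\mathcal C$. Then $\Delta U=UD_\Delta$, where $D_\Delta=\operatorname{diag}(-\Delta_{ij})_{\{i,j\}\in\mathcal C}\,U^TU$ in the screened setting and $D_\Delta=\Delta$ in the other. With $s_i=\sum_{j\ne i}|\Delta_{ij}|$,
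$$\|D_\Delta\|_\star\lesssim\max_is_i,\qquad\sum_gc_g(D_\Delta)^2\lesssim\sum_is_i^2. \tag{14}$$

**Lemma 7 (Concentration).** *If $\varepsilon\le1$, then outside an event of probability $p^{-2}$:*

*(i) $\|U^T(\widehat S-S)U\|_{\max}\lesssim M\varepsilon$;*

*(ii) $\|\widehat T(D)-T(D)\|_{\max}\lesssim M\varepsilon$ for $D\in\{I,D_L\}$;*

*(iii) $|\operatorname{Tr}((\widehat T(D)-T(D))D')|\lesssim pM\varepsilon\|D\|_\star\|D'\|_\star$ for all $D,D'$;*

*(iv) $\|\widehat T(D)\|_{\max}\lesssim M\big(p^{-1}\sum_gc_g(D)^2\big)^{1/2}$ for all $D$.*

*Proof.* Part (i) follows from (5) and a union bound over the columns of $U_*$.

**Fluctuations of the second half.** Let $\overline T(D)$ be the mean of $\widehat T(D)$ given the second half, and let $x'_{la}$ be column $a$ of $X'_l$. Then
$$(\overline T-T)(D)_{ef}=\frac1p\sum_{g,h}D_{gh}\cdot\frac1N\sum_{l,a}(u_e^T\Sigma_au_f)\big[(u_g^Tx'_{la})(u_h^Tx'_{la})-u_g^T\Sigma_au_h\big].$$
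Apply (5) to all quadruples of columns of $U_*$. This gives $\|\overline T(D)-T(D)\|_{\max}\lesssim M\varepsilon\|D\|_\star$ for all $D$. It therefore suffices to prove (ii) and (iii) with $\overline T$ in place of $T$.

**Fluctuations of the first half.** Let $\Gamma=\operatorname{diag}(\gamma_a)$. By (1), we can write $X_k=L^{\dagger/2}Z_k\Gamma^{1/2}$ and $X_l'=L^{\dagger/2}Z_l'\Gamma^{1/2}$, where $Z_k$ and $Z_l'$ have covariance at most $2I$.

Let $\Xi$ be the $Np\times m$ matrix that stacks the blocks $Z_l'\Gamma/\sqrt{Np}$. By (5), Chevet's inequality and concentration, with probability at least $1-p^{-10}$,
$$\|\Xi\|_F^2\le CM,\qquad\|\Xi\|^2\le C\Big(1+\frac M{np}\Big)=\frac{CnM\varepsilon^2}{\log p}.$$

Put $J(D)=L^{\dagger/2}UDU^TL^{\dagger/2}$, so that $\|J(D)\|\le\rho\|D\|_\star$, and put $F=\Xi^T(I_N\otimes J(D))\Xi$. Both $\widehat T(D)_{ef}$ and $\operatorname{Tr}(\widehat T(D)D')$ have the form
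$$\frac1N\sum_k\operatorname{Tr}(J'Z_kFZ_k^T).$$
In the first case $J'$ has rank one and norm at most $\rho$. In the second case $J'=J(D')$.

Condition on the second half and suppose $\|D\|_\star\lesssim1$. By Hanson–Wright, with probability at least $1-2e^{-t}$ this form deviates from its conditional mean by
$$\lesssim\|J'\|_F\|\Xi\|\|\Xi\|_F\sqrt{\frac tn}+\|J'\|\|\Xi\|^2\frac tn\ \lesssim\ M\Big(\varepsilon\|J'\|_F\sqrt{\frac t{\log p}}+\varepsilon^2\|J'\|\frac t{\log p}\Big).$$
Taking $t=C\log p$ proves (ii).

By Birkhoff's theorem, the unit ball of $\|\cdot\|_\star$ is the convex hull of the signed partial permutation matrices. There are at most $(2q+1)^q$ of these. Take $t=C\rho p\log p$, use $\|J'\|_F\le\rho\sqrt p$, and apply a union bound over pairs of such matrices. Bilinearity then gives (iii).

**Part (iv).** Let $W_{eg}=N^{-2}\sum_{k,l}(u_e^TX_kX_l'^Tu_g)^2$. By Cauchy–Schwarz,
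$$|\widehat T(D)_{ef}|\le\frac1{2p}\sum_{g,h}|D_{gh}|(W_{eg}+W_{fh}).$$
So it suffices to show $\sum_gW_{eg}^2\lesssim pM^2$ for each $e$, where both indices now range over the columns of $U_*$.

By (5), $N^{-1}\sum_k|\Gamma^{1/2}X_k^Tu_e|^2\lesssim M$ for all $e$. Condition on a first half with this property. Each $W_{eg}$ is then a nonnegative Gaussian quadratic form with mean $\lesssim M$, so $\mathbb EW_{eg}^2\lesssim M^2$.

The function $\Phi=(\sum_gW_{eg}^2)^{1/4}$ is a seminorm of $(Z_l')_l$, and $\mathbb E\Phi\lesssim(pM^2)^{1/4}$. Since $\|U_*^TL^{\dagger/2}\|^2\le\rho$,
$$\Phi^2\le\sum_gW_{eg}\lesssim M\sum_l\|Z_l'\|_F^2 .$$
Its Lipschitz constant is therefore $\lesssim\sqrt M$. Concentration gives $\Phi\lesssim\sqrt M(p^{1/4}+\sqrt{\log p})$ for all $e$, as required. ∎

### A.4 Stability of the Linear Program

**Lemma 8 (Stability).** *There are $A_1,A_2$, polynomial in $\rho$, with the following property. In either setting, suppose that $\varepsilon\le1/A_2$ and that the conclusions of Lemma 7 hold. Then (3) is feasible, and every solution satisfies $\|K-L\|_\star\le A_2\varepsilon$.*

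*Proof.* **Feasibility.** By (1),
$$\gamma_a/4\le\operatorname{Tr}(Q\Sigma_a)/p\le2\rho\gamma_a,\qquad\text{and hence}\qquad\mathcal T(Q)\succeq M\Pi/8. \tag{15}$$
It follows that $\operatorname{Tr}(Q\mathcal T(Q))/p\in[M/16,4\rho^2M]$. By (ii), $M/32\le\widetilde M\lesssim M$. Thus $A_1M\varepsilon/32\le\lambda\lesssim A_1M\varepsilon$.

Lemma 1, (i), (ii) and the identity $U^TL=D_L^TU^T$ give $\|U^T\mathcal R(L)U\|_{\max}\lesssim M\varepsilon$. So $L$ is feasible for a suitable $A_1$.

Let $\Delta=K-L$, $D=D_\Delta$ and $s=\max_is_i\le2$. Subtract the constraints at $K$ and at $L$, and apply (ii) once more:
$$\|D^TT(I)-\widehat T(D)\|_{\max}\lesssim M\varepsilon. \tag{16}$$

**The average error.** Multiply the matrix in (16) by $D$ on the right and take the trace. By (14) and (iii),
$$\frac1{p^2}\sum_a\Big[\operatorname{Tr}(U^T\Sigma_aU)\operatorname{Tr}(U^T\Delta\Sigma_a\Delta U)-\operatorname{Tr}(U^T\Sigma_a\Delta U)^2\Big]\lesssim M\varepsilon s .$$
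The expression in brackets equals
$$\operatorname{Tr}(Q\Sigma_a)\min_{t\in\mathbb R}\|\Sigma_a^{1/2}(\Delta-tI)U\|_F^2 .$$
Hence (1) and (15) give
$$\eta^2:=\frac1p\min_t\|(\Delta-tI)U\|_F^2\lesssim\varepsilon s. \tag{17}$$

**Sparsity removes the shift.** We claim that
$$\frac1p\sum_is_i^2\lesssim\eta^2,\qquad s\lesssim\max_g|\Delta u_g|. \tag{18}$$
Let $t$ attain the minimum in (17).

In the screened setting, $\mathcal C$ is connected. A vector $v$ with at most $\rho+1<p$ nonzero entries has a zero entry within $\rho+1$ steps of every vertex. So $\|v\|_\infty\le(\rho+1)\|U^Tv\|_\infty$. Applying this to the columns of $\Delta-tI$ gives the first bound in (18). Applying it to the columns of $\Delta$ gives the second.

In the well-conditioned setting, $\Delta_{ij}\le0$ on non-edges and the rows of $\Delta$ sum to zero. Therefore
$$s_i=\Delta_{ii}+2\sum_{j:\,ij\in\mathcal E}(\Delta_{ij})_+\le(2d+1)|\Delta u_i|,$$
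which is the second bound.

For the first bound, put $v_i=(\Delta-t\Pi)e_i$, so that $\sum_i|v_i|^2=p\eta^2$. Since $p-1\ge2d$, the same identity for $s_i$ gives $s_i\le(2d+1)|v_i|+t_+$. Optimality of $K$ gives $\operatorname{Tr}\Delta\le0$, so $t(p-1)\le\sum_i|v_i|\le p\eta$. Thus $t_+\le2\eta$, and (18) follows.

**The largest error.** By (iv), (14) and (18), $\|\widehat T(D)\|_{\max}\lesssim M\eta$. Then (15) and (16) give, for every $g$,
$$\tfrac M8|\Delta u_g|^2\le(D^TT(I)D)_{gg}\lesssim Ms(\varepsilon+\eta).$$
With (17) and (18), this yields $s\lesssim\varepsilon+\sqrt{\varepsilon s}$. Hence $\|\Delta\|_\star\le2s\lesssim\varepsilon$. ∎

### A.5 Proof of Theorems 2 and 3 and Corollary 5: Recovery

Theorem 3 is Lemmas 7 and 8 in the well-conditioned setting.

For Theorem 2, note that the reciprocals of $\zeta_1,\zeta_2,\theta(\zeta_1),\theta(\zeta_2)$ are bounded by polynomials in $1/\omega$. So for a large enough polynomial $A$, Lemma 6 applies at both $\zeta_1$ and $\zeta_2$.

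The search in Algorithm 2 starts at $m\ge M$. By (b), it stops at the latest when $\widehat M\in[M,2M)$. By (c), the value at which it stops has $\beta\ge\zeta_1\theta(\zeta_1)/6$. Thus $\zeta_2\le c_1\beta\omega^3$, and (a) and (b) give $\mathcal E\subseteq\mathcal C\subseteq\mathcal E_*$.

We are now in the screened setting, with $\rho=9/(\zeta_2\theta(\zeta_2)^2)$. The hypotheses give $\varepsilon^2\le1/A+\log p/(4p)$ with $p\ge A$. For large $A$, Lemmas 7 and 8 therefore give
$$\|K-L\|_\star\le A_2\varepsilon<\omega/2,$$
with total failure probability at most $3p^{-2}\le1/p$.

Thresholding at $\omega/2$ then returns $\mathcal E$. Each retained weight has relative error at most $A_2\varepsilon/\omega$, which gives both error bounds.

Corollary 5 follows by applying Theorem 2 to each mode, using (4) with $\bar d\le1$. ∎

### A.6 Proof of Theorem 4: Lower Bound

Adding the edge $ij$ leaves the column means unchanged, and these are independent of the centered columns. It adds $\delta b_{ij}b_{ij}^T$ to the precision of each centered column.

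Put $x_a=\delta\,b_{ij}^T\Sigma_ab_{ij}$. By (1), $x_a\le2\delta R\gamma_a$. The Kullback–Leibler divergence of the new law of the $n$ signals from the law under $G$ is
$$\frac n2\sum_a\Big(\log(1+x_a)-\frac{x_a}{1+x_a}\Big)\le\frac n4\sum_ax_a^2\le nM\delta^2R^2 .$$
This bounds the mutual information between the new edge and the data. Fano's inequality over the at least $p/2$ pairs of $\mathcal F$ completes the proof. ∎
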